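# Complete monotonicity determines which cue-integration rules passive dendrites can approximate

Claude

*Autonomous unpublished manuscript*

## Abstract

Conductance-based synapses allow a single neuron to weight cues by their reliabilities, as Bayes' rule demands. We ask which other weighting rules the same biophysics permits. We consider the somatic potential of passive dendritic trees at steady state, with conductances proportional to reliabilities and no limit on size or parameter values. We prove that a rule can be approximated arbitrarily well if and only if the weight of each source, divided by its reliability, is completely monotone. Among such rules that depend only on relative reliabilities, Bayes' rule is the steepest. The criterion also identifies the correlated Gaussian cues whose optimal weights a tree can reproduce. Each added level of dendritic depth yields new rules, and with unlimited branching the worst-case error at depth $N$, over a fixed range of reliabilities, is of order exactly $1/N$. Finally, we characterize the attainable somatic responses under arbitrary excitatory and inhibitory wiring, and derive tests that require no knowledge of the morphology.

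## Introduction

The decision of a committee depends on its procedure as well as on its members. If everyone addresses the chair directly, each voice can count in proportion to its confidence. If advice passes through a chain of intermediaries, a confident intermediary can silence everyone further down. Which ways of sharing influence can be arranged by some procedure, and which by none?

Dendrites raise the same question. Jordan et al. [1] interpreted effective reversal potentials as opinions and conductances as reliabilities, and showed that the soma computes a Gaussian posterior from them. With strong dendro-somatic coupling, each cue is weighted in proportion to the conductance it evokes. With finite coupling, the posterior uses reliabilities that have been attenuated on their way to the soma. The map from input reliabilities to cue weights then depends on the tree.

Much is known about particular computations in passive dendrites. They support veto operations [2], linearly non-separable Boolean functions [3] and approximate multiplication [4]. Recent work determines when local shunting cancels shared gain [5], and compares trained trees of different depths [6]. Functions computable on a prescribed tree have been characterized when the nodes may apply arbitrary analytic functions [7]. We know of no necessary and sufficient condition for the graded responses that conductances and Kirchhoff's laws allow.

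Here we give such a condition. Its necessity follows from a familiar positivity property of electrical networks [8]. The main step is the converse, which turns the Taylor coefficients of a desired rule into a dendritic tree. We then use the condition to locate Bayesian integration among its alternatives, to measure the value of depth, and to treat arbitrary wiring. All proofs are given in the Methods and Supplements.

## Results

### Pooling rules of conductance-based neurons

A neuron is a finite tree of compartments $v$, rooted at the soma $s$. It receives $n$ cues with opinions $E_1,\dots,E_n$ and reliabilities $r\in\Omega=(0,\infty)^n$. As in [1], an opinion is a reversal potential set by a ratio of excitation to inhibition, and reliability scales the presynaptic rates. Leak and tonic input form the prior, with opinion $E_0$ and fixed $r_0=1$. Cues and prior are together called *sources*. The steady state solves

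$$\sum_{j=0}^n W_{vj}\,r_j\,(E_j-u_v)+\sum_{v'\sim v}c_{vv'}\,(u_{v'}-u_v)=0 .\tag{1}$$

The synaptic weights $W_{vj}\ge0$ are not all zero, and a source may contact many compartments. The couplings $c_{vv'}>0$ between neighbors may be asymmetric, although requiring symmetry would change none of our results. The *depth* is the largest number of compartments on a path from soma to tip. A point neuron has depth 1, and the model of [1] has depth 2.

The somatic potential is a weighted average,

$$u_s=\sum_{j=0}^nP_j(r)\,E_j,\qquad \sum_{j=0}^nP_j(r)=1 .\tag{2}$$

We call any family of functions $P_0,\dots,P_n$ on $\Omega$ with sum 1 a *rule*. A rule is *dendritic* if it is the pointwise limit of a sequence of rules of trees. Point neurons give the *Bayes rules* for independent Gaussian cues,

$$P_j(r)=\frac{w_jr_j}{\sum_l w_lr_l},\qquad w_j\ge0 .\tag{3}$$

### Dendritic rules are the completely monotone rules

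A smooth function $f$ on $\Omega$ is *completely monotone* if $(-1)^{|k|}\partial^kf\ge0$ for every multi-index $k\in\mathbb N^n$, including $k=0$.

**Result 1.** *A rule is dendritic if and only if $P_j(r)/r_j$ is completely monotone for every $j=0,\dots,n$.*

Intuitively, $P_j/r_j$ is the influence that one unit of reliability buys. Every cue lowers this influence by shunting, every cue weakens the shunting by every other, and so on to all orders. Result 1 says that passive biophysics imposes no further constraint. The trees in the proof consist of unbranched cables attached to the soma, so branch points elsewhere add no rules.

Synaptic timing adds none either. Suppose that the compartments have capacitances, start at $E_0$, and receive conductances $r_jW_{vj}(t)$ with fixed, piecewise continuous time courses. The rule read out at any fixed time is then again dendritic.

### Bayes' rule is the steepest gain-invariant rule

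Call a rule *gain-invariant* if $P_0=0$ and $P(tr)=P(r)$ for all $t>0$. This describes a neuron whose prior is negligible, or is counted among the cues, and for which only relative reliabilities matter.

**Result 2.** *Let $P$ be dendritic and gain-invariant.*

*(a) For every cue $j$ and every $r$,*

$$\frac{\partial P_j}{\partial\log r_j}\le P_j\,(1-P_j).\tag{4}$$

*Bayes rules give equality. If equality holds for all cues at a single $r$, then $P$ is a Bayes rule everywhere.*

*(b) $P$ is a mixture of Bayes rules, with a mixing distribution independent of $r$, if and only if suppression between cues is reciprocal:*

$$\frac{\partial P_j}{\partial\log r_l}=\frac{\partial P_l}{\partial\log r_j}\quad\text{for all cues } j,l.\tag{5}$$

*Reciprocity is automatic for two cues. It can fail for three or more.*

A gain-invariant passive tree can therefore respond to a change in reliability less strongly than a Bayesian observer, but never more strongly. For example, with $n\ge2$ and $h>0$, the normalization rule $P_j=r_j^h/\sum_{l\ge1}r_l^h$ is dendritic exactly when $h\le1$. The boundary case is Bayes' rule.

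### Optimal weighting of correlated cues

Cues often report on related features, such as the orientations in neighboring receptive fields. Let a target $\theta$ and features $y_1,\dots,y_n$ be jointly Gaussian, all with mean $E_0$. Let $J$ be the inverse covariance matrix of $y$, and write $\mathbb E[\theta\mid y]=E_0+\sum_j\beta_j(y_j-E_0)$. Cue $j$ reports $E_j$, equal to $y_j$ plus independent Gaussian noise of variance $1/r_j$. The posterior mean of $\theta$ has the form (2), with

$$P_j(r)=r_j\,(\Gamma\beta)_j\quad(j\ge1),\qquad \Gamma=(J+\operatorname{diag}r)^{-1}.\tag{6}$$

**Result 3.** *Assume that no cue has identically zero weight in (6). The optimal rule is dendritic if and only if*

$$J_{jl}\le0\ \ (j\ne l),\qquad \sum_lJ_{jl}\ge0,\qquad \beta_j\ge0,\qquad \sum_j\beta_j\le1 .\tag{7}$$

In other words, $J$ must be the conductance matrix of a grounded resistor network, and $\mathbb E[\theta\mid y]$ must be an average of the features and the prior mean.

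Consider estimating the mean of three equally spaced features of equal variance, with correlation $\rho\in(0,1)$ between neighbors and $\rho'$ between the ends. The entry $J_{13}$ has the sign of $\rho^2-\rho'$. Exponentially decaying correlations ($\rho'=\rho^2$) satisfy (7). Correlations with a Gaussian profile ($\rho'=\rho^4$) do not, so their optimal rule is not a limit of passive trees.

### Branches cannot replace depth

We measure the error between two rules by the maximum of $\frac12\sum_j|P_j-\tilde P_j|$ over the box $[1,\kappa]^n$, where $\kappa>1$ is the dynamic range. The number of branches is unrestricted.

**Result 4.** *(a) Let $P$ be a limit of rules of depth at most $N$, and let $f\not\equiv0$ be a nonnegative linear combination of the functions $P_j/r_j$. Then $f^{-1/N}$ is concave.*

*(b) For $N\ge2$, the rule $P_0=(1+r_1)^{-N}$, $P_1=1-P_0$ is a limit of rules of depth $N$, but not of smaller depth.*

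*(c) For $N\ge3$, every dendritic rule is within $16\kappa^2/(N-1)$ of a tree of depth $N$, whatever the number of cues.*

*(d) The dendritic rule $P_0=e^{-r_1}$, $P_1=1-P_0$ is at least $e^{-\kappa}d^2/(4N+d^2)$ away from every tree of depth at most $N$, where $d=(\kappa-1)/2$.*

Part (a) yields a slope bound that does not need gain invariance. With $q=1-P_j$, trees of depth at most $N$ satisfy

$$\frac{\partial P_j}{\partial\log r_j}\le Nq\,(1-q^{1/N})\le q\log\frac1q .\tag{8}$$

The rule in (b) attains the first bound. When a cue holds half of the weight, the limiting slope is $0.25$ for a point neuron, about $0.293$ at depth 2, and about $0.347$ at unlimited depth.

### Somatic responses under arbitrary wiring

So far, each source had the same opinion at all of its synapses. We now allow arbitrary conductances $g_v^{\mathrm{E/I}}=\sum_{j=0}^nW_{vj}^{\mathrm{E/I}}r_j$ with nonnegative weights, so that a cue may excite one compartment and inhibit another. A leak reversing between $E^{\mathrm I}$ and $E^{\mathrm E}$ is included in the terms with $j=0$. Only the somatic potential $V(r)$ is observed.

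Denote by

$$T_kV(r)=\frac{(-r)^k}{k!}\,\partial^kV(r)$$

the terms of the Taylor series that extrapolates $V$ from $r$ to zero input. A set $L\subset\mathbb N^n$ is a *lower set* if $k\in L$ and $k'\le k$ componentwise imply $k'\in L$.

**Result 5.** *A function $V$ on $\Omega$ is a pointwise limit of steady-state somatic potentials if and only if it is smooth and*

$$E^{\mathrm I}\le\sum_{k\in L}T_kV(r)\le E^{\mathrm E}\tag{9}$$

*for every $r\in\Omega$ and every finite nonempty lower set $L$.*

For $L=\{0\}$, this says that the potential lies between the reversal potentials. Requiring the same of every truncated extrapolation describes passive dendrites completely.

As an application, consider the contrast response $V=V_0+V_1r^h/(1+r^h)$, with $V_1\ne0$, familiar from divisive normalization [9]. For $h>2$ it is not such a limit, however small $V_1$ is. For $h=2$ it is one exactly when both $V_0+V_1$ and $V_0-V_1$ lie in $[E^{\mathrm I},E^{\mathrm E}]$. With rest at $-70$ mV and $E^{\mathrm I}=-85$ mV, as in [1], a response of exactly this shape can depolarize the cell by at most 15 mV.

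## Discussion

We have characterized the cue weights and somatic responses that passive conductance-based trees can approximate. Within the gain-invariant rules, the Bayesian integration described in [1] is an extreme case, and it can be recognized from first derivatives at one stimulus.

Several of our ingredients have precedents. In choice theory, Eqn. 3 is Luce's rule. Falmagne characterized random-utility choice among present or absent alternatives by alternating differences [10], and we borrow from Fiorini [11] the idea of reading such differences as a network flow. Result 1 treats graded inputs and realizes the flow as a circuit. Gain invariance corresponds to Yellott's invariance under uniform expansion, which singles out Luce's rule among Thurstone models [12]. Eqn. 5 is the symmetry obeyed by additive random-utility models [13].

Resistor networks have long been used for Gaussian estimation [14], and Gaussian models with loops can be unrolled into trees [15]. The main content of Result 3 is thus the necessity of (7) across all morphologies. Result 4 builds on the concavity of effective conductance [16]. It parallels the extremality of the Erlang distribution [17] and sensitivity bounds for kinetic schemes [18]. Those bounds count states, whereas ours depend on depth alone. For one input, Eqn. 9 is Widder's criterion for Laplace transforms of bounded functions [19]. Its finite combinatorial counterpart is the valuation polytope studied by Dobbertin [20].

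Our conditions are necessary for every passive tree, but the trees that prove sufficiency may need very many branches and unphysiological conductance ratios. We have not characterized the accompanying posterior variance, nor shown that plasticity finds these trees. Voltage-dependent channels, and conductances that are nonlinear in the controlled inputs, lie outside the model.

The theory suggests three tests for experiments in which each pathway has a fixed reversal potential and a linearly controlled conductance. The weights can be measured as $P_j=\partial u_s/\partial E_j$.

(i) No facilitation: strengthening one pathway never raises the weight of another, and the suppression it causes is convex in its strength.

(ii) Bounded steepness: at half weight, a slope above $\frac12\log2$ excludes every passive morphology. A slope above $1-2^{-1/2}$ already excludes every model with one layer of dendrites.

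(iii) Reciprocity: in a gain-invariant neuron with three pathways, a violation of Eqn. 5 shows that the cell is not equivalent to a fixed average of Bayesian point neurons.

## Methods

### Equivalent circuit

Write $W_j=(W_{vj})_v$, $D_j=\operatorname{diag}W_j$ and $(Ku)_v=\sum_{v'\sim v}c_{vv'}(u_v-u_{v'})$. Let $\mathbf 1$ be the all-ones vector and $e_j$ the $j$th unit vector. Eqn. 1 reads $A(r)u=\sum_jr_jE_jW_j$, where $A(r)=K+\sum_{j=0}^nr_jD_j$. This matrix is irreducibly diagonally dominant with positive diagonal and nonpositive off-diagonal entries. Hence

$$A^{-1}\ge0\ \text{ entrywise},\qquad A\mathbf 1=\sum_{j=0}^nr_jW_j,\qquad f_j:=P_j/r_j=(A^{-1}W_j)_s .\tag{10}$$

To make the couplings symmetric, multiply the equation of compartment $v$ by $m_v$, where $m_s=1$ and $m_{v'}=m_vc_{vv'}/c_{v'v}$ for each child $v'$ of $v$. This leaves the solution unchanged. Rescaling any $r_j$ can be absorbed into the weights.

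We use the multivariate Bernstein theorem [21]: $f$ is completely monotone on $\Omega$ if and only if $f(r)=\int e^{-r\cdot x}\nu(dx)$ for a positive measure $\nu$ on $[0,\infty)^n$, which is then unique. Such an $f$ is either zero or strictly positive. It extends holomorphically to $\operatorname{Re}r\in\Omega$, with $|f(r)|\le f(\operatorname{Re}r)$. Consequently,

$$f\big(r_1(1-z_1),\dots,r_n(1-z_n)\big)=\sum_kT_kf(r)\,z^k\qquad(|z_j|<1).\tag{11}$$

A pointwise convergent sequence of completely monotone functions is locally bounded on this complex domain. By Vitali's theorem all derivatives converge, so the limit is completely monotone.

### From flows to dendritic trees

Take a finite set of labels $a$, each assigned to a source $j(a)$, with at least one assigned to the prior. A *unit flow* is a family $\phi_a(k)\ge0$, $k\in\mathbb N^n$, satisfying

$$\sum_a\phi_a(k)=\delta_{k,0}+\sum_{a:\,j(a)\ge1}\phi_a(k-e_{j(a)}).\tag{12}$$

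Throughout, terms with a negative index are zero. For $R>\kappa$ and $r\in[1,\kappa]^n$, put $p_0=1$, and $p_j=r_j/R$, $z_j=1-p_j$ for $j\ge1$. Define

$$Q_a(r)=p_{j(a)}\sum_k\phi_a(k)\,z^k .\tag{13}$$

In a *labeled tree*, synapses with label $a$ are driven by $r_{j(a)}$ and have their own reversal potential $E_a$. Let $\tilde Q_a(r)$ be the coefficient of $E_a$ in $u_s$.

**Lemma.** *For $N\ge3$ and $\kappa>1$ there is an $R>\kappa$, depending only on $N$ and $\kappa$, with the following property. For every unit flow, some labeled tree of depth $N$, branching only at the soma, satisfies $\frac12\sum_a|Q_a-\tilde Q_a|\le16\kappa^2/(N-1)$ on $[1,\kappa]^n$.*

The proof is in the Supplements.

### Characterization of dendritic rules (Results 1 and 4c)

*Necessity.* We have $-\partial_lA^{-1}=A^{-1}D_lA^{-1}$. By induction, $(-1)^{|k|}\partial^kA^{-1}$ is a sum of products of nonnegative matrices. Each $f_j$ in (10) is thus completely monotone, and this property passes to limits.

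*Sufficiency.* Suppose all $f_j=P_j/r_j$ are completely monotone. Fix $N$ and $\kappa$, take $R$ from the Lemma, and use the sources as labels. Set

$$\phi_0(k)=T_kf_0(R\mathbf 1),\qquad \phi_j(k)=R\,T_kf_j(R\mathbf 1)\quad(j\ge1).$$

These numbers are nonnegative. Substitute $r_j=R(1-z_j)$ into $f_0+\sum_{j\ge1}r_jf_j=1$. Comparing coefficients of $z^k$ gives precisely (12), and (11) gives $Q_j=P_j$. The Lemma now proves Result 4c. After rescaling, the same argument gives a tree with error below $1/m$ on $[1/m,m]^n$ for each $m\ge2$. Hence $P$ is dendritic.

*Timing.* Let $C$ be the diagonal capacitance matrix and $\Phi(t,t')$ the propagator of $C\dot u=-A(r,t)u$. It is entrywise nonnegative, and

$$-\partial_l\Phi(t,t')=\int_{t'}^t\Phi(t,\tau)\,C^{-1}D_l(\tau)\,\Phi(\tau,t')\,d\tau .$$

By induction its entries are completely monotone. At time $t$, the function $f_j$ is the somatic entry of $\delta_{j,0}\Phi(t,0)\mathbf 1+\int_0^t\Phi(t,\tau)C^{-1}W_j(\tau)\,d\tau$. Result 1 therefore applies.

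### Gain-invariant rules (Result 2)

Gain invariance gives $f_j(tr)=f_j(r)/t$. By uniqueness, the Bernstein measure of $f_j$ satisfies $\nu_j(tB)=t\,\nu_j(B)$ for Borel sets $B$. Write $x=\rho w$ with $\rho>0$ and $w$ in the simplex $S=\{w\ge0:\sum_jw_j=1\}$. Then $\nu_j=d\rho\,\mu_j(dw)$ for a finite measure $\mu_j$, and

$$f_j(r)=\int_S\frac{\mu_j(dw)}{w\cdot r}.\tag{14}$$

Put $\mu=\sum_j\mu_j$.

(a) Rescale the reliabilities so that the point in question is $\mathbf 1$. At $r=\mathbf 1+te_j$, the normalization of $P$ reads

$$\int_S\frac{\mu(dw)+t\,\mu_j(dw)}{1+tw_j}=1 .$$

The coefficients of $t^0$, $t^1$ and $t^2$ give

$$\mu(S)=1,\qquad P_j(\mathbf 1)=\mu_j(S)=\int w_j\,d\mu,\qquad \int w_j\,d\mu_j=\int w_j^2\,d\mu .$$

Therefore, at $r=\mathbf 1$,

$$\partial_jP_j=\int(1-w_j)\,d\mu_j=P_j(1-P_j)-\operatorname{Var}_\mu(w_j).$$

This proves (4). If all variances vanish, then $\mu$ is a point mass $\delta_w$ and $\mu_j=w_j\delta_w$, so (14) is a Bayes rule. Differentiating (3) shows that Bayes rules give equality.

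(b) Eqn. 5 is equivalent to $\partial_lf_j=\partial_jf_l$, which holds for Bayes rules and their mixtures. Conversely, this identity implies $x_l\nu_j=x_j\nu_l$ by uniqueness, and hence $w_l\mu_j=w_j\mu_l$. Summing over $l$ gives $\mu_j=w_j\mu$. Then (14) exhibits $P$ as the $\mu$-mixture of Bayes rules.

For two cues, gain invariance and $P_1+P_2=1$ give $r_2\partial_2P_1=-r_1\partial_1P_1=r_1\partial_1P_2$.

For three cues, let $\ell_0=r_1+r_2+r_3$, $\ell_j=\ell_{j-1}+r_j$ and $P_j=\log_2(\ell_j/\ell_{j-1})$. Any further cues receive zero weight. Since $\ell_3=2\ell_0$, this is a gain-invariant rule. It is dendritic because

$$\frac{P_j}{r_j}=\frac1{\log2}\int_0^1\frac{dt}{\ell_{j-1}+tr_j}$$

is completely monotone. At $r=\mathbf 1$ we find $\partial_2P_1=-1/(12\log2)$ and $\partial_1P_2=-1/(10\log2)$, so reciprocity fails.

Finally, the normalization rule has slope $hP_j(1-P_j)$, which violates (4) for $h>1$. For $0<h\le1$, the function $f_j=r_j^{h-1}\int_0^\infty\prod_le^{-tr_l^h}dt$ is an integral of products of completely monotone functions.

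### Correlated cues (Result 3)

From (6) and $\Gamma\operatorname{diag}r=I-\Gamma J$ we obtain

$$f_j=(\Gamma\beta)_j\quad(j\ge1),\qquad P_0=1-\beta^\top\mathbf 1+\beta^\top\Gamma J\mathbf 1 .$$

Assume (7). Then $J+\operatorname{diag}r$ is positive definite with nonpositive off-diagonal entries, so $\Gamma\ge0$ entrywise. Since $-\partial_l\Gamma=\Gamma e_le_l^\top\Gamma$, the entries of $\Gamma$ are completely monotone. So are all $f_j$ and $P_0$, and Result 1 applies.

Conversely, let the rule be dendritic. For each cue $l$, the function $f_l$ is completely monotone and nonzero, hence positive. The inequalities

$$0\le-\partial_lf_j=\Gamma_{jl}\,f_l,\qquad 0\le-\partial_lP_0=f_l\,(\Gamma J\mathbf 1)_l$$

give $\Gamma\ge0$ and $\Gamma J\mathbf 1\ge0$. Now take $r=t\mathbf 1$ with $t\to\infty$, so that $\Gamma=I/t-J/t^2+O(t^{-3})$. The two inequalities yield the first two conditions in (7). The other two follow from $0\le P_j\to\beta_j$ and $0\le P_0\to1-\sum_j\beta_j$.

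### Limits imposed by depth (Results 4a, b and d)

(a) Define, from the tips inwards,

$$G_v=\sum_{j=0}^nW_{vj}r_j+\sum_{v'\text{ child of }v}\frac{c_{vv'}\,G_{v'}}{c_{v'v}+G_{v'}} .$$

The map $G\mapsto G/(c+G)$ is increasing and concave, so each $G_v$ is nonnegative and concave in $r$. Moreover, $G_s>0$. Let $s=v_0,\dots,v_m=v$ be the path to $v$. Eliminating compartments from the tips inwards gives

$$(A^{-1})_{sv}=\frac1{G_s}\prod_{i=1}^m\frac{c_{v_{i-1}v_i}}{c_{v_iv_{i-1}}+G_{v_i}} .$$

Since $m+1\le N$, we can pad this product with factors 1 and write it as $H_v^{-N}$, where $H_v$ is a geometric mean of $N$ positive concave functions. Thus $H_v$ is concave.

By (10), $f=\sum_v\lambda_vH_v^{-N}$ with constants $\lambda_v\ge0$. The weighted power mean $(\sum_v\lambda_vH_v^{-N})^{-1/N}$ is concave and nondecreasing in $(H_v)_v$. Hence $f^{-1/N}$ is concave in $r$. A nonzero limit of such functions $f$ is strictly positive, so concavity passes to the limit.

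To obtain (8), fix all reliabilities except $r_j$ and apply (a) to $q=\sum_{l\ne j}r_lf_l$. The case $q=0$ is trivial. Otherwise $H=q^{-1/N}$ is concave and at least 1 for $r_j\in(0,\infty)$. Its tangent lines are therefore at least 1 at $r_j=0$, that is, $r_jH'\le H-1$. This is the first inequality. The second follows from $1-e^{-x}\le x$.

(b) Take a chain of $N$ compartments starting at the soma, each with weight 1 for cue 1. Couple each compartment to its distal neighbor with strength 1 and to its proximal neighbor with strength $\varepsilon$. Give the tip a prior weight of 1. As $\varepsilon\to0$, we have $P_0\to(1+r_1)^{-N}$. Since $(1+r_1)^{N/(N-1)}$ is strictly convex, (a) excludes smaller depth.

(d) The rule is dendritic because $P_1/r_1=\int_0^1e^{-tr_1}dt$. Let a tree of depth at most $N$ have error $\delta$, and put $\eta=\delta e^\kappa$. We may assume $\eta<1$. On the box, the prior weight of the tree lies between $(1-\eta)e^{-r_1}$ and $(1+\eta)e^{-r_1}$. Concavity at the three points $r_1=1,\,1+d,\,\kappa$ gives

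$$\frac{1+\eta}{1-\eta}\ge\cosh^N\!\Big(\frac dN\Big)\ge1+\frac{d^2}{2N}.$$

Hence $\eta\ge d^2/(4N+d^2)$.

### Arbitrary wiring (Result 5)

Choose units with $E^{\mathrm I}=0$ and $E^{\mathrm E}=1$. With $W_j=W_j^{\mathrm E}+W_j^{\mathrm I}$, the steady state solves $A(r)u=\sum_{j=0}^nr_jW_j^{\mathrm E}$.

*Necessity.* Put $U_L=\sum_{k\in L}T_ku(r)$ and $L_j=\{k\in\mathbb N^n:k+e_j\in L\}$. The set $L_j$ is a lower set with fewer elements than $L$, and it is nonempty exactly when $e_j\in L$. Replace each $r_j$, $j\ge1$, by $r_j(1-z_j)$ in the steady-state equation, and sum the coefficients of $z^k$ over $k\in L$. This gives

$$A(r)\,U_L=W_0^{\mathrm E}+\sum_{j:\,e_j\notin L}r_jW_j^{\mathrm E}+\sum_{j:\,e_j\in L}r_jD_jU_{L_j}.$$

By induction on $|L|$, each $U_{L_j}$ on the right lies between $0$ and $\mathbf 1$. The right side then lies between $0$ and $A(r)\mathbf 1$. Multiplying by $A^{-1}\ge0$ yields $0\le U_L\le\mathbf 1$, which proves (9) for trees.

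Next, let $V$ be any smooth function satisfying (9). Subtracting the sums over $\{k'\le k\}$ and $\{k'\le k,\ k'\ne k\}$ shows that $|T_kV(r)|\le1$ for all $k$ and $r$. By Taylor's theorem, $V$ is real analytic. Its series (11) converges for $|z_j|<1$, agrees with $V$ at real points by analytic continuation, and is bounded by $\prod_j(1-|z_j|)^{-1}$. Vitali's theorem now shows that smoothness and (9) pass to pointwise limits.

*Sufficiency.* Let $V$ satisfy (9). Fix $N$ and $\kappa$, and take $R$ from the Lemma. On $\Lambda=\{k:|k|\le m\}$ define

$$\alpha^{\mathrm E}(k)=T_kV(R\mathbf 1),\qquad \alpha^{\mathrm I}(k)=\delta_{k,0}-\alpha^{\mathrm E}(k).$$

Both functions have nonnegative sums over all lower sets contained in $\Lambda$.

Consider the cone in $\mathbb R^\Lambda$ generated by the point masses $\delta_k$ and by the differences $\delta_k-\delta_{k+e_j}$ with $k+e_j\in\Lambda$. Its dual consists of the nonnegative nonincreasing functions on $\Lambda$. Each of these is a nonnegative combination of the indicators of its superlevel sets, which are lower sets. By Farkas' lemma, both $\alpha^{\mathrm E}$ and $\alpha^{\mathrm I}$ lie in the cone. Thus, for $X\in\{\mathrm E,\mathrm I\}$,

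$$\alpha^X=\sum_k\Big[\phi_{0,X}(k)\,\delta_k+\sum_{j\ge1}\phi_{j,X}(k)\,(\delta_k-\delta_{k+e_j})\Big]$$

with finitely supported $\phi_{j,X}\ge0$. Adding the two identities gives (12) for the labels $(j,X)$. By (13),

$$\sum_{j=0}^nQ_{j,\mathrm E}(r)=\sum_{|k|\le m}T_kV(R\mathbf 1)\,z^k .$$

Give label $(j,X)$ the reversal potential $E^X$. The Lemma supplies a tree whose potential is within $16\kappa^2/(N-1)$ of this polynomial on $[1,\kappa]^n$. The polynomial tends to $V$ uniformly there as $m\to\infty$. Taking $N$ large, and exhausting $\Omega$ by rescaled boxes, completes the proof.

*Contrast responses.* For $n=1$, a function satisfying (9) extends holomorphically to every disc $|r-R|<R$, and hence to the right half-plane. The identity $(1+r^h)(V-V_0)=V_1r^h$ would persist there. For $h>2$ it fails at $r=e^{i\pi/h}$.

For $h=2$, write $r^2/(1+r^2)=\operatorname{Re}\,[r/(r+i)]$. Summing a geometric series gives

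$$\sum_{k=0}^mT_kV(r)=V_0+V_1\operatorname{Re}\Big(\frac r{r+i}\Big)^{m+1}.$$

The power has modulus below 1, and it tends to $e^{-it}$ when $r=(m+1)/t$ and $m\to\infty$. Its real part therefore has infimum $-1$ and supremum $1$, which gives the stated condition.

## Supplements

### Proof of the Lemma

We turn the flow into a random word, cut the word into blocks, and replace each block by a compartment.

*Words.* Start a walk at $k=0$. At $k$, draw a label $a$ with probability proportional to $\phi_a(k)$. Stop if $j(a)=0$, and otherwise move to $k+e_{j(a)}$. By (12) and induction on $|k|$, the probability of visiting $k$ and drawing $a$ there is $\phi_a(k)$. The labels drawn form a word of cue letters that is either infinite or closed by one prior letter.

Now read the word from the left, accept each letter $a$ independently with probability $p_{j(a)}$, and output the first accepted letter. The letters before one drawn at $k$ are all rejected with probability $z^k$. The output therefore has the law $Q(r)$ of Eqn. 13.

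*Blocks.* Put $M=N-2$, and for $b=0,\dots,M$ let

$$t_b=2\log\frac{M+1}{M+1-b},\qquad \tau_b=\frac{\lfloor Rt_b\rfloor}R .$$

Fix a word. For $b\ge1$, block $b$ consists of its cue letters in positions $R\tau_{b-1}+1,\dots,R\tau_b$, and may be empty. Let $Rx_{ba}$ be the number of letters $a$ in this block. Set $y_{ba}=r_{j(a)}x_{ba}$ and $y_b=\sum_ay_{ba}$, so that $y_b\le\kappa(\tau_b-\tau_{b-1})$.

A reader who reaches block $b$ outputs $a$ within it with a probability between $y_{ba}(1-y_b)$ and $y_{ba}$. Define a second reader who instead outputs $a$ in block $b$ with probability $y_{ba}/(1+y_b)$, which lies in the same interval. After passing block $M$, the second reader outputs the closing letter of the word, or a fixed prior label if the word is infinite.

Within block $b$, the outcomes of the two readers differ in total variation by at most $\sum_ay_{ba}y_b=y_b^2$. Couple them optimally, block by block. Since every $p_j\ge1/R$, the first reader reaches a nonempty block $b$ with probability at most $e^{-\tau_{b-1}}$. If both pass all blocks, they can disagree only when the word has more than $R\tau_M$ cue letters. For such a word, passing all blocks has probability at most $e^{-\tau_M}$. The outputs thus differ with probability at most

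$$\kappa^2\sum_{b=1}^Me^{-\tau_{b-1}}(\tau_b-\tau_{b-1})^2+e^{-\tau_M}.\tag{15}$$

This bound depends on neither the word, the flow, $r$ nor $n$. As $R\to\infty$ we have $\tau_b\to t_b$, and

$$e^{-t_{b-1}/2}\,(t_b-t_{b-1})\le\frac{M+2-b}{M+1}\cdot\frac2{M+1-b}\le\frac4{M+1}.$$

The limit of (15) is therefore at most $(16\kappa^2M+1)/(M+1)^2$, which is strictly less than $16\kappa^2/(N-1)$. Choose $R>\kappa$ so that (15) is itself strictly below $16\kappa^2/(N-1)$.

*Cables.* The second reader uses only the block counts $(x_{ba})$ and one prior label. These data take finitely many values. For each value, occurring with probability $\pi>0$, attach a cable of $M+1$ compartments to the soma:

- The soma has no synapses and couples to the first compartment with strength $\pi$.
- Compartment $b\le M$ has synaptic weights $x_{ba}$ and couples to compartment $b+1$ with strength 1.
- Compartment $M+1$ has weight 1 for the prior label.
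- Every cable compartment couples to its proximal neighbor with strength $\varepsilon$.

This tree has depth $M+2=N$. At $\varepsilon=0$ its equations are triangular and nonsingular. Each tip takes the reversal potential of its prior label, and

$$u_b=\frac{\sum_ay_{ba}E_a+u_{b+1}}{1+y_b},\qquad u_s=\sum_{\text{cables}}\pi\,u_1 .$$

The coefficients $\tilde Q_a$ are then exactly the output probabilities of the second reader. They are jointly continuous in $\varepsilon\ge0$ and $r\in[1,\kappa]^n$. Because the bound above is strict and the box is compact, the bound still holds for some $\varepsilon>0$. ∎
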